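# Online Nonnegative Matrix Factorization with Adversarial Outliers: A Sharp Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Tan proved that their algorithm for online nonnegative matrix factorization with outliers approaches the stationary set of the expected loss, provided the data are i.i.d. and the encoding problem is strongly convex. We remove both hypotheses and determine how much adversarial corruption the conclusion tolerates. Suppose that an adversary replaces $N_t$ of the first $t$ samples of a bounded, possibly dependent stream whose empirical distribution converges at a mild rate. If $\sum_t N_t^2/t^3<\infty$, then the objective values converge and the dictionaries approach the stationary set of the clean expected loss. The proof is deterministic. The condition is sharp: for one fixed distribution, every slowly varying corruption rate that violates it allows an adversary to destroy both conclusions almost surely. In particular, $t/(\log t)^a$ corruptions are always harmless if and only if $a>1/2$.

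## I. Introduction

Nonnegative matrix factorization (NMF) represents data vectors as nonnegative combinations of the columns of a nonnegative dictionary. Online NMF learns this dictionary from a stream, with memory that does not grow in time. Zhao and Tan [1] added a sparse outlier vector to each sample and proved that the resulting algorithm converges almost surely (a.s.) to the stationary set of the expected loss.

In their theorem the samples, outliers included, are independent draws from one distribution. This excludes correlated streams, bursts of faulty measurements, and samples inserted by an agent who watches the algorithm. It is therefore natural to ask which individual data sequences make the algorithm converge, and how many samples can be replaced before it fails.

### A. Previous Works

The analysis in [1] follows the quasi-martingale method of Mairal et al. [2], [3], and leaves dependent data as an open direction. Lyu, Needell and Balzano [4] proved convergence of online matrix factorization for functions of a mixing Markov chain. Lyu [5] obtained rates for stochastic majorization-minimization in that setting, and Alacaoglu and Lyu [6] treated first-order methods. Powell and Lyu [7] allowed arbitrary recurrent sampling of a finite data set, for an algorithm that stores one surrogate per data point. These results do not cover a stream in which an adversary replaces samples.

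### B. Main Contributions

We keep the algorithm of [1] and prove three results.

1. **Convergence for individual sequences** (Theorem 1 and Corollary 1). The conclusions of [1, Theorems 1 and 2] hold under deterministic conditions on the stream. These allow dependent clean data, together with arbitrary replacements satisfying $\sum_tN_t^2/t^3<\infty$. The encoding problem may have many solutions, and ties may be broken arbitrarily.
2. **A bound for every stream** (Theorem 2). If encoding is strongly convex, the accumulated squared stationarity error is bounded by the accumulated squared Wasserstein error of the empirical distribution.
3. **A matching converse** (Theorem 3). The condition on $N_t$ cannot be weakened, even for rank one, i.i.d. clean data, and all three assumptions of [1].

### C. Paper Organization

Section II reviews related techniques, and Section III describes the model and the algorithm. Section IV states the theorems and key lemmas, and Section V concludes. Complete proofs are in the supplemental Sections S-1 to S-7.

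### D. Notations

The norm $\|\cdot\|$ is Euclidean or Frobenius. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For probability measures,
$$d_{\rm W}(\mathbb P,\mathbb Q)=\sup\{|\mathbb Pg-\mathbb Qg|: g\text{ is 1-Lipschitz}\}$$
is the Wasserstein distance. $H^j$ is the $L^2$ Sobolev space of order $j$. The positive constants $c,C$ may change from line to line.

A nonnegative sequence $(x_t)$ is *dyadically summable* if $\sum_{k\ge0}\max_{2^k\le t<2^{k+1}}x_t<\infty$. For a nonincreasing sequence, this means $\sum_tx_t/t<\infty$.

## II. Related Works

### A. Perturbed Gradient Methods

For smooth stochastic gradient descent, a bias enters the descent inequality through its square; see, e.g., [8]. This suggests our exponent, but that argument does not apply to a nonsmooth loss on an individual sequence. We use instead a windowed form of the be-the-leader inequality from online learning [9].

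When the bias merely tends to zero, limit points are chain recurrent, and a Sard-type hypothesis makes them stationary [10], [11]. Part (c) of Theorem 1 is the counterpart of that principle. Adversarial corruption of streaming linear regression is studied in [12].

### B. Failure of Sard's Theorem

Whitney [13] constructed a function that is not constant on an arc of critical points. Building such functions on snowflake arcs is classical; see [14]. Hurley [15] showed that gradient flows can have nonstationary chain recurrent points.

Our converse rests on these ideas. It also requires realizing such a function as an NMF expected loss, and climbing its critical arc at the optimal cost. The realization uses a Fourier representation in the spirit of Barron [16].

## III. Problem Formulation and Algorithm

Let $\mathcal C=\{W\in\mathbb R_+^{F\times K}:\|W_{:j}\|\le1\ \forall j\}$. A *code* $z=(h,r)$ consists of a coefficient vector $h\ge0$ and an outlier vector $r$ with $\|r\|_\infty\le M$. For $\lambda>0$, define
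$$\tilde\ell(v,W,z)=\tfrac12\|v-Wh-r\|^2+\lambda\|r\|_1+\psi(z)+\tfrac{\nu'}2\|W\|^2,\qquad \ell(v,W)=\min_{z\in\mathcal Z}\tilde\ell(v,W,z).$$
Here $\psi\ge0$ is convex and continuous, and $\nu'\ge0$. The basic model of [1] has $\psi=0$ and $\nu'=0$.

As in [1, Section V-A], codes range over a compact convex set $\mathcal Z$. For bounded data, this is no restriction if $\tilde\ell$ is uniformly strongly convex in $z$. In the basic model, it is no restriction while the column norms stay away from zero. Indeed, $h_j\|W_{:j}\|\le\|Wh\|$, and $\|Wh\|$ is bounded at an optimal code.

Given $W_0\in\mathcal C$ and samples $v_1,v_2,\dots$, the algorithm of [1] computes
$$z_t\in\arg\min_{z\in\mathcal Z}\tilde\ell(v_t,W_{t-1},z),\qquad W_t\in\arg\min_{W\in\mathcal C}\tilde f_t(W),\tag{1}$$
where $\tilde f_t=\frac1t\sum_{i\le t}q_i$ and $q_i(W)=\tilde\ell(v_i,W,z_i)$. The empirical loss is $f_t=\frac1t\sum_{i\le t}\ell(v_i,\cdot)$. For a target distribution $\mathbb P$, the expected loss is $f=\int\ell(v,\cdot)\,d\mathbb P(v)$.

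We compare the observed stream $(v_t)$ with a *clean* stream $(v_t^o)$. Let $\mathbb P_t$ and $\mathbb P_t^o$ be the empirical distributions of their first $t$ terms, and put
$$N_t=\#\{i\le t:v_i\ne v_i^o\},\qquad\delta_t=d_{\rm W}(\mathbb P_t,\mathbb P),\qquad\delta_t^o=d_{\rm W}(\mathbb P_t^o,\mathbb P).$$

## IV. Convergence Analyses

### A. Preliminaries

**Assumptions.**

1. Both streams and the support of $\mathbb P$ lie in a compact convex set $\mathcal V\subset\mathbb R_+^F$.
2. For some $m>0$ and $t_0\ge1$, the function $\tilde f_t$ is $m$-strongly convex for all $t\ge t_0$.

These are Assumptions 1 and 3 of [1], with the latter required only eventually. Assumption 2 is automatic if $\nu'>0$. We invoke the remaining assumption of [1] only where stated:

**(SC)** $\tilde\ell(v,W,\cdot)$ is $m_1$-strongly convex for all $(v,W)\in\mathcal V\times\mathcal C$, for some $m_1>0$.

The basic model does not satisfy (SC), since its quadratic part is constant in the directions $(h,-Wh)$. Without (SC), $f$ need not be differentiable.

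**Definition 1.** A point $\bar W\in\mathcal C$ is *stationary* if there is a probability measure $\pi$ on $\mathcal V\times\mathcal Z$ with first marginal $\mathbb P$, concentrated on $\{(v,z):\tilde\ell(v,\bar W,z)=\ell(v,\bar W)\}$, such that
$$\Big\langle\int\nabla_W\tilde\ell(v,\bar W,z)\,d\pi,\ W-\bar W\Big\rangle\ge0\qquad\text{for all }W\in\mathcal C.$$
The set of stationary points is denoted by $\mathcal S$.

If the optimal code at $\bar W$ is unique for $\mathbb P$-almost every $v$, the integral equals $\nabla f(\bar W)$ by Danskin's theorem. Under (SC), Definition 1 is therefore the definition used in [1].

### B. Main Results and Key Lemmas

**Theorem 1 (Convergence for individual sequences).** *Let Assumptions 1 and 2 hold, together with one of the following conditions:*

- *(a) $\sum_tN_t^2/t^3<\infty$, and $\big(\sqrt{\delta_t^o}\big)$ is dyadically summable;*
- *(b) (SC) holds, and $(\delta_t^2)$ is dyadically summable;*
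- *(c) $\delta_t\to0$, and $f(\mathcal S)$ has empty interior.*

*Then $f(W_t)$, $f_t(W_t)$ and $\tilde f_t(W_t)$ converge to a common limit, and $\operatorname{dist}(W_t,\mathcal S)\to0$.*

*Proof sketch.* Consider a time window at whose end $f(W_t)$ is maximal. A corrupted fraction $\varepsilon$ can have moved the dictionary by only $O(\varepsilon)$ within this window. The corruptions can then have raised $f$ by only $O(\varepsilon^2)$. Summing over geometrically growing windows shows that $f(W_t)$ converges. This forces the surrogates to become tight, which gives stationarity. See Section S-3. ∎

**Corollary 1.** *Under Assumption 1, let the clean stream be random. Suppose that for some $a,C_0>0$,*
$$\mathbb E|\mathbb P_t^og-\mathbb Pg|\le C_0t^{-a}\quad\text{for all $t$ and all 1-Lipschitz }g.\tag{2}$$
*Then, a.s., the conclusions of Theorem 1 hold for every observed stream with $\sum_tN_t^2/t^3<\infty$ and every run of (1) satisfying Assumption 2.*

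Condition (2) holds for i.i.d. data and for functions of irreducible finite Markov chains. It also holds for stationary processes whose covariances decay polynomially, uniformly over 1-Lipschitz functions. The adversary may know the entire clean stream in advance. The i.i.d. case with $N_t=0$ and (SC) recovers [1, Theorems 1 and 2].

Under (SC), let $\chi(W)$ be the distance from $-\nabla f(W)$ to the normal cone of $\mathcal C$ at $W$.

**Theorem 2 (A bound for every stream).** *Under Assumptions 1 and 2 and (SC), for all $n$,*
$$\sum_{k=0}^n\ \max_{2^k\le t<2^{k+1}}\chi(W_t)^2\le C\Big(1+\sum_{k=0}^n\ \max_{2^k\le t<2^{k+1}}\delta_t^2\Big).$$
*The constant depends only on the model, $\mathcal V$, $m$ and $t_0$.*

For example, suppose $N_t\le\varepsilon t$ and $\delta_t^o\to0$. Then the worst stationarity errors of the successive dyadic epochs have asymptotic root mean square $O(\varepsilon)$.

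The converse uses the values $\lambda=1/\sqrt F$ and $M=1$ from the experiments of [1]. The set $\mathcal Z$ is taken large enough that its bound on $h$ is inactive.

**Theorem 3 (Sharpness).** *There are $F\in\mathbb N$ and $\nu_0>0$ with the following property. Take $K=1$, $\lambda=1/\sqrt F$, $M=1$, $\nu'=0$, and $\psi=\nu h^2/2$ with $0\le\nu\le\nu_0$. Then there is a distribution $\mathbb P$ on $[0,1]^F$ for which the following holds.*

*Let the clean stream be i.i.d. with law $\mathbb P$, and let $\|W_0\|=1$. Let $(\varepsilon_t)$ be any positive nonincreasing sequence with*
$$\varepsilon_{2t}/\varepsilon_t\to1,\qquad\sum_t\varepsilon_t^2/t=\infty.$$
*There is an adversary, using only past samples, such that a.s.:*

- *(i) $N_t\le t\varepsilon_t$ for all sufficiently large $t$;*
- *(ii) Assumptions 1 and 2 hold, with $\mathcal V=[0,1]^F$ and $t_0=1$;*
- *(iii) $f(W_t)$ does not converge, and $\limsup_t\operatorname{dist}(W_t,\mathcal S)>0$.*

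*Proof sketch.* We choose $\mathbb P$ so that $f$ increases along an arc of critical points on the unit sphere, and an ordinary descent path leads from the top back to the bottom. A corrupted fraction $\varepsilon$ lets the adversary climb by order $\varepsilon^2$ per dyadic epoch. Since the series diverges, the dictionary goes around this loop infinitely often. See Section S-6. ∎

**Remark 1.** For slowly varying nonincreasing rates, Corollary 1 and Theorem 3 show that the eventual budget $N_t\le t\varepsilon_t$ guarantees convergence for all $\mathbb P$ exactly when $\sum_t\varepsilon_t^2/t<\infty$. For $\nu>0$, the example satisfies (SC). It also has $\delta_t=O(\varepsilon_t)$ a.s., because $\delta_t^o$ decays polynomially (Section S-3). Thus condition (b) is sharp as well, and the hypothesis on $f(\mathcal S)$ in (c) cannot be omitted.

Theorems 1 and 2 rest on three lemmas, in which Assumptions 1 and 2 are in force.

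**Lemma 1 (Regularity).** *There is $L>0$ such that $0\le\ell\le L$ and $\ell$ is $L$-Lipschitz in each argument. Under (SC), $L$ can be chosen so that $\nabla_W\ell$ is also $L$-Lipschitz in each argument, and*
$$\|\nabla q_i(W)-\nabla_W\ell(v_i,W)\|\le L\|W-W_{i-1}\|,\qquad q_i(W)-\ell(v_i,W)\le L\|W-W_{i-1}\|^2.\tag{3}$$

**Lemma 2 (Window inequality).** *Put $U_t=t\tilde f_t(W_t)$. For $t_0\le t\le s$, with all sums over $t<i\le s$,*
$$\sum\ell(v_i,W_s)+\frac{mt}2\|W_s-W_t\|^2\le U_s-U_t\le\min\Big\{\sum\ell(v_i,W_{i-1}),\ \sum q_i(W_t)\Big\}.\tag{4}$$
*In particular, $\|W_{t+1}-W_t\|\le2L/(mt)$.*

Fix $\beta>1$ with $\beta^2-1<\min\{1,m/(16L)\}$, and set $T_k=\lceil\beta^k\rceil$. Choose $k_0$ so that, for all $k\ge k_0$,
$$T_k\ge t_0,\qquad T_{k+1}-T_k\ge\tfrac{\beta-1}2T_k,\qquad T_{k+2}-T_k\le\min\{1,\tfrac m{16L}\}T_k.\tag{5}$$
Let $\mu_k=\max_{T_k\le t\le T_{k+1}}f(W_t)$ and $\Delta_k=\mu_{k+1}-\mu_k$. Choose $s_k\in[T_{k+1},T_{k+2}]$ with $f(W_{s_k})=\mu_{k+1}$, and put $R_k=\max_{T_k\le t\le s_k}\|W_t-W_{s_k}\|$.

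**Lemma 3 (Block maxima).** *For $k\ge k_0$,*
$$(\Delta_k)_+\le Ce_k,\qquad R_k^2\le C\big((\Delta_k)_-+e_k\big),\tag{6}$$
*where $e_k=\max_{T_k\le t\le T_{k+2}}\big[(N_t/t)^2+\sqrt{\delta_t^o}\,\big]$. Under (SC), (6) also holds with $e_k=\max_{T_k\le t\le T_{k+2}}\delta_t^2$.*

Theorem 3 rests on two further lemmas.

**Lemma 4 (A Whitney loop).** *There are an even integer $d$, a curve $\gamma:[0,1]\to\mathbb R^d$ with image $\Gamma$, and a function $\varphi\in C^1\cap H^{d/2+3}_{\rm loc}(\mathbb R^{d+1})$ with the following properties.*

1. *$\|\gamma(t)-\gamma(t')\|\le C|t-t'|^{1/7}$ and $\varphi(\gamma(t),0)=t$.*
2. *$\|\nabla\varphi(x,0)\|\le C\operatorname{dist}(x,\Gamma)^6$.*
3. *$\nabla\varphi=0$ on $\{\gamma(0),\gamma(1)\}\times[0,1]$.*
4. *On the segment from $(\gamma(1),1)$ to $(\gamma(0),1)$, the vector $-\nabla\varphi$ is a nonnegative multiple of $(\gamma(0)-\gamma(1),0)$. It is nonzero at the midpoint.*

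For the last lemma, multiply data, codes, $\lambda$ and $M$ by $\sqrt F$. This leaves the dictionaries unchanged and gives $\lambda=1$, $M=\sqrt F$. Let $F=J(n+1)$, and divide the coordinates into $n+1$ blocks of size $J$. For $x\in\mathbb R^n$, put
$$y(x)=(\mathbf 1_J,x_1\mathbf 1_J,\dots,x_n\mathbf 1_J),\qquad w(x)=y(x)/\|y(x)\|.$$

**Lemma 5 (Realization).** *Let $n$ be odd, $K=1$, $\nu'=0$ and $\psi=\nu h^2/2$. There are $J$, $\nu_0>0$ and a closed ball $B\subset(0,\infty)^n$ centered at $\mathbf 1$ with the following property. For every $\nu\in[0,\nu_0]$ and every continuous $\phi$ of class $H^{(n+5)/2}$ near $B$, there are $\theta>0$ and a distribution $\mathbb P$ on $[0,\sqrt F]^F$ such that*
$$f(w(x))={\rm const}+\theta\phi(x),\qquad x\in B.$$
*The distribution is invariant under permutations within blocks. For $w$ in a neighborhood $\mathcal N\subset\mathbb R^F$ of $w(B)$ and $v\in\operatorname{supp}\mathbb P$, the optimal code is unique, has $h\ge1$, and is Lipschitz in $w$ uniformly in $v$.*

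### C. Discussions

The analyses in [1]–[5] control conditional expectations of increments, and hence need a probabilistic model of the observed stream. Inequality (4) holds for every stream and involves no derivative of $\ell$. This is why one argument removes both independence and (SC).

We retain bounded data, a compact code set, exact subproblem solutions and eventual strong convexity of the surrogates. We treat the uniform averaging used in [1], whereas [4], [5] also allow other weights. Theorem 3 is a worst-case statement in a large dimension, and its budget holds from a random time onward. By Theorem 1(c), every example in which convergence fails although $\delta_t\to0$ must have an interval of stationary values.

## V. Conclusion and Future Work

The convergence guarantee of [1] extends to dependent and adversarially corrupted streams without strong convexity of the encoding problem. Its exact tolerance, among slowly varying rates, is $\sum_tN_t^2/t^3<\infty$. Two questions remain open here: whether an adversary who cannot observe the clean stream has the same threshold, and what the optimal condition on $\delta_t^o$ is without (SC).

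---

# Supplemental Material

We write $a_t=f(W_t)$. Other auxiliary symbols are local to their sections. The classical facts (F1)–(F4) and Lemmas S-1 and S-2 are in Section S-7.

## S-1. Proofs of Lemmas 1 and 2

**Lemma 1.** The function $\tilde\ell$ is bounded, and it is Lipschitz in $p=(v,W)$ uniformly in $z$. Minimization over $z$ preserves both properties.

Under (SC) we argue as in [1]. Let $z,z'$ be the optimal codes for $p,p'$. The difference $\tilde\ell(p,\cdot)-\tilde\ell(p',\cdot)$ is a polynomial that is $C\|p-p'\|$-Lipschitz on $\mathcal Z$. Adding the two quadratic growth inequalities gives
$$m_1\|z-z'\|^2\le C\|p-p'\|\,\|z-z'\|.$$
Thus the optimal code is Lipschitz in $p$, and by (F1) so is $\nabla_W\ell$. The function $q_i-\ell(v_i,\cdot)$ has a Lipschitz gradient and vanishes, together with its gradient, at $W_{i-1}$. This gives (3). ∎

**Lemma 2.** We have $U_s=t\tilde f_t(W_s)+\sum q_i(W_s)$. Strong convexity gives $t\tilde f_t(W_s)\ge U_t+\frac{mt}2\|W_s-W_t\|^2$, and $q_i\ge\ell(v_i,\cdot)$. This proves the left inequality.

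Evaluating $s\tilde f_s$ at $W_t$ gives $U_s\le U_t+\sum q_i(W_t)$. For a single step, this reads $U_i-U_{i-1}\le\ell(v_i,W_{i-1})$, and summation gives the other upper bound.

For $s=t+1$, (4) yields $\frac{mt}2\|W_{t+1}-W_t\|^2\le L\|W_{t+1}-W_t\|$. ∎

## S-2. Proof of Lemma 3

Write $s=s_k$, and let $T_k\le t\le s$. For each choice of $e_k$, we establish
$$X_t+\frac m2\|W_s-W_t\|^2\le\frac m3R_k^2+Ce_k\tag{S-1}$$
with a suitable quantity $X_t$.

*First choice of $e_k$.* By (4),
$$\sum_{t<i\le s}\big[\ell(v_i,W_s)-\ell(v_i,W_{i-1})\big]+\frac{mt}2\|W_s-W_t\|^2\le0.$$
Replacing $v_i$ by $v_i^o$ changes at most $N_s\le2T_k\sqrt{e_k}$ brackets, each by at most $2LR_k$. By Lemma S-1, we may then replace $\ell(v_i^o,\cdot)$ by $f$ at total cost $CT_ke_k$. Divide by $T_k$ and use $C\sqrt{e_k}R_k\le\frac m3R_k^2+C'e_k$. This gives (S-1) with
$$X_t=\frac1{T_k}\sum_{i=t}^{s-1}(a_s-a_i).$$

*Second choice of $e_k$.* By (3), (4) and (5),
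$$\sum_{t<i\le s}\big[\ell(v_i,W_s)-\ell(v_i,W_t)\big]+\frac{mt}2\|W_s-W_t\|^2\le4L(s-t)R_k^2\le\frac m4T_kR_k^2.$$
The function $g=\ell(\cdot,W_s)-\ell(\cdot,W_t)$ is $LR_k$-Lipschitz, because $\nabla_W\ell$ is $L$-Lipschitz in $v$. The sum equals $s\mathbb P_sg-t\mathbb P_tg$, so it differs from $(s-t)(a_s-a_t)$ by at most $4LT_kR_k\sqrt{e_k}$. Young's inequality gives (S-1) with
$$X_t=(s-t)(a_s-a_t)/T_k.$$

*Conclusion.* We have $a_s-a_i\ge\Delta_k$ for $T_k\le i\le T_{k+1}$, and $a_s-a_i\ge0$ for $T_{k+1}\le i\le s$. In both cases, therefore, $X_t\ge-(\Delta_k)_-$. Taking in (S-1) a time $t$ that attains $R_k$ gives
$$\tfrac m6R_k^2\le(\Delta_k)_-+Ce_k.$$
If $\Delta_k>0$, then $R_k^2\le Ce_k$, and $X_{T_k}\ge\frac{\beta-1}2\Delta_k$ by (5). Now (S-1) at $t=T_k$ gives $\Delta_k\le Ce_k$. ∎

## S-3. Proofs of Theorem 1, Corollary 1 and Theorem 2

Since $0\le\mu_k\le L$, Lemma 3 implies
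$$\sum_{k=k_0}^n\big(|\Delta_k|+R_k^2\big)\le C\Big(1+\sum_{k=k_0}^ne_k\Big).\tag{S-2}$$
Each interval $[T_k,T_{k+2}]$ meets at most two dyadic blocks, and each dyadic block meets boundedly many of these intervals. We may thus pass between sums of maxima over the two families.

### A. Proof of Theorem 1

Under (a), monotonicity of $N_t$ gives
$$\max_{2^k\le t<2^{k+1}}(N_t/t)^2\le C\sum_{2^{k+1}\le t<2^{k+2}}N_t^2/t^3.$$
Hence $(N_t/t)^2$ is dyadically summable. Since $\delta_t\le\delta_t^o+\operatorname{diam}(\mathcal V)N_t/t$, we have $\delta_t\to0$ in all three cases. In particular, $f_t\to f$ uniformly on $\mathcal C$.

*Step 1: the surrogate gap.* Put $G_s=\tilde f_s(W_s)-f_s(W_s)\ge0$. Apply Lemma S-1 to the observed stream on the successive intervals $[2^jt_0,\min(s,2^{j+1}t_0)]$. It gives
$$\sum_{t_0<i\le s}\big[\ell(v_i,W_{i-1})-a_{i-1}\big]=o(s).$$
The upper bound in (4) then yields
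$$0\le G_s\le\frac1s\sum_{i=0}^{s-1}(a_i-a_s)+o(1).\tag{S-3}$$

*Step 2: if $G_s\to0$ and $W_s\to\bar W$ along a subsequence, then $\bar W\in\mathcal S$.* Let $\pi_s$ be the empirical distribution of $(v_i,z_i)_{i\le s}$. By compactness, a further subsequence converges weakly to a measure $\pi$, whose first marginal is $\mathbb P$. By uniform continuity,
$$\int\big[\tilde\ell(v,\bar W,z)-\ell(v,\bar W)\big]\,d\pi=\lim G_s=0.$$
The integrand is nonnegative, so $\pi$ is concentrated on optimal codes. Optimality of $W_s$ gives
$$\Big\langle\int\nabla_W\tilde\ell(v,W_s,z)\,d\pi_s,\ W-W_s\Big\rangle\ge0\qquad\text{for all }W\in\mathcal C,$$
and this inequality passes to the limit.

*Step 3: $\mu_k$ converges and $R_k\to0$.* Under (a) or (b), the corresponding sequence $(e_k)$ is summable, and the claim follows from (S-2).

Under (c), apply Lemma 3 with $v^o=v$. Then $e_k\to0$, so $(\Delta_k)_+\to0$. Suppose that $\liminf\mu_k<b'<b<\limsup\mu_k$. For each of the infinitely many $k$ with $\mu_k<b'$, let $s$ be the first time after $T_k$ at which $a_s\ge b$.

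Along these $k$ we have $s/T_k\to\infty$, because $(\Delta_j)_+\to0$. The step bound in Lemma 2 gives $a_s\to b$. Since $a_i\le a_s$ on $[T_k,s]$, (S-3) gives $G_s\le LT_k/s+o(1)\to0$. By Step 2, $b\in f(\mathcal S)$.

Thus $f(\mathcal S)$ contains the interval $(\liminf\mu_k,\limsup\mu_k)$, a contradiction. So $\mu_k$ converges, and (6) gives $R_k\to0$.

*Step 4: conclusion.* For $T_k\le t\le T_{k+1}$, we have $|a_t-\mu_{k+1}|\le LR_k$. Hence $a_t$ converges. By (S-3), $G_t\to0$, so the three objective sequences have the same limit. By Step 2, every limit point of $(W_t)$ is stationary. Compactness of $\mathcal C$ finishes the proof. ∎

### B. Proof of Corollary 1

We may assume $a\le1$. For $0<\eta\le1$, choose a partition of unity $(g_l)$ on $\mathcal V$ with at most $C\eta^{-F}$ members, each $C/\eta$-Lipschitz and supported in a set of diameter at most $\eta$.

A 1-Lipschitz function that vanishes somewhere on $\mathcal V$ is within $\eta$ of a combination of the $g_l$ with bounded coefficients. Therefore
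$$\mathbb E\delta_t^o\le2\eta+C\sum_l\mathbb E|\mathbb P_t^og_l-\mathbb Pg_l|\le2\eta+C\eta^{-F-1}t^{-a}.$$
Taking $\eta=t^{-b}$ with $b=a/(F+2)$ gives $\mathbb E\delta_t^o\le Ct^{-b}$.

Also, $|\delta_{t+1}^o-\delta_t^o|\le C/t$. Comparing with a grid of $\lceil2^{kb/2}\rceil$ nearly equally spaced times gives
$$\mathbb E\max_{2^k\le t<2^{k+1}}\delta_t^o\le C2^{-kb/2}.$$
By Markov's inequality and the Borel–Cantelli lemma, $\delta_t^o=O(t^{-b/4})$ a.s. This event depends only on the clean stream, and Theorem 1(a) applies on it. ∎

### C. Proof of Theorem 2

The vector $-\nabla\tilde f_t(W_t)$ lies in the normal cone of $\mathcal C$ at $W_t$. By Lemma 1,
$$\chi(W_t)\le\|\nabla f(W_t)-\nabla\tilde f_t(W_t)\|\le L\delta_t+\frac Lt\sum_{i=0}^{t-1}\|W_t-W_i\|.$$
The iterates with times in $[T_l,T_{l+1}]$ form a set of diameter at most $2R_l$. Let $T_k\le t\le T_{k+1}$ with $k\ge k_0$, and bound each distance by the sum of the intervening block diameters. Block $l$ is used for at most $T_{l+1}$ values of $i$, so
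$$\chi(W_t)\le L\delta_t+C\beta^{-k}+C\sum_{l=k_0}^k\beta^{l-k}R_l.$$
Convolution with $(\beta^{-j})_{j\ge0}$ is bounded on square-summable sequences. Take block maxima, square, sum, and apply (S-2) with the second choice of $e_k$. The boundedly many terms at the two ends are absorbed in $C$. ∎

## S-4. Proof of Lemma 4

By (F2), there is a curve $\gamma:[0,1]\to\mathbb R^d$ with
$$c|t-t'|^{1/7}\le\|\gamma(t)-\gamma(t')\|\le C|t-t'|^{1/7}.$$
Adding zero coordinates, we may take $d\ge10$ and even. Define $\varphi_0(\gamma(t))=t$. Then $|\varphi_0(p)-\varphi_0(p')|\le C\|p-p'\|^7$ on $\Gamma$.

Off $\Gamma$, put $\varphi_0=\sum_Q\varphi_0(p_Q)\theta_Q$, with the notation of (F3). Let $p\in\Gamma$ be nearest to $x$. If $x\in\operatorname{supp}\theta_Q$, then $\|p_Q-p\|\le C\operatorname{dist}(x,\Gamma)$. Subtracting $\varphi_0(p)$ from every coefficient gives
$$|\varphi_0(x)-\varphi_0(p)|\le C\operatorname{dist}(x,\Gamma)^7,\qquad\|\nabla^i\varphi_0(x)\|\le C_i\operatorname{dist}(x,\Gamma)^{7-i}\quad(i\ge1).$$
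Hence $\varphi_0\in C^1(\mathbb R^d)$, with zero gradient on $\Gamma$.

For $0<\varrho\le1$, the set $\Gamma$ is covered by $C\varrho^{-7}$ balls of radius $\varrho$. Therefore
$$\int_{\varrho/2<\operatorname{dist}(x,\Gamma)\le\varrho}\|\nabla^i\varphi_0\|^2\,dx\le C_i\varrho^{14-2i}\varrho^{d-7}\le C_i\varrho\qquad(1\le i\le d/2+3).$$
Summing over dyadic $\varrho$ shows that these derivatives are locally square integrable. The set $\Gamma$ has Hausdorff dimension at most $7<d-1$, so almost every line parallel to a coordinate axis misses it. Integration by parts along such lines shows that the classical derivatives are weak derivatives. Thus $\varphi_0\in H^{d/2+3}_{\rm loc}$.

Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$, with $\omega'(1/2)>0$. Put
$$\varphi_1(x)=\omega\Big(\frac{\langle x-\gamma(0),\gamma(1)-\gamma(0)\rangle}{\|\gamma(1)-\gamma(0)\|^2}\Big),\qquad\varphi(x,y)=(1-\omega(y))\varphi_0(x)+\omega(y)\varphi_1(x).$$
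Near $y=0$ we have $\varphi=\varphi_0$, which gives properties 1 and 2. At $\gamma(0)$ and $\gamma(1)$, the functions $\varphi_0$ and $\varphi_1$ agree and have zero gradient, which gives property 3. Near $y=1$ we have $\varphi=\varphi_1$, which gives property 4. ∎

## S-5. Proof of Lemma 5

Let $\rho(s)=\min_{|r|\le M}\{\frac12(s-r)^2+|r|\}$. This function is convex, with a Lipschitz derivative. It equals $s^2/2$ for $|s|\le1$, and $|s|-\frac12$ for $1\le|s|\le1+M$.

Put $x_0=1$ and $\sigma=\nu J$. The substitution $h=g\|y(x)\|$ gives
$$\ell(v,w(x))=\min_{g\ge0}\Big\{\sum_{j=0}^n\rho_j(gx_j)+\frac\sigma2(1+\|x\|^2)g^2\Big\},\qquad\rho_j(u)=\sum_{l=1}^J\rho(v_{j,l}-u).\tag{S-4}$$
The objective is convex in $g$, so it suffices to compute it near a local minimizer.

*Step 1: quadratic blocks.* Fix $u_0>2$, $k\in\{1,2\}$, and $\zeta\in\mathbb R$ with $\zeta-ku_0\notin\mathbb Z$. Every sufficiently long block can be filled so that
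$$\rho_j(u)=\tfrac k2u^2-\zeta u+{\rm const}\qquad\text{for $u$ near }u_0.\tag{S-5}$$
To see this, give $k$ entries the value $u_0+e$ with $|e|<1$. Give $n_+$ of the others the value $u_0+2$, and the remaining $n_-$ the value $0$. Then (S-5) holds with
$$\zeta=k(u_0+e)+n_+-n_-.$$
The noninteger $\zeta-ku_0$ is at distance less than one from an integer of either prescribed parity, so suitable $e,n_+,n_-$ exist. Small changes of $\zeta$ are realized by changing $e$ alone.

*Step 2: rational terms.* For $k\in\{1,2\}$, put $D_k(x)=k+\sigma+(1+\sigma)\|x\|^2$. Call an affine function $\Lambda(x)=\zeta_0+\sum_{j\ge1}\zeta_jx_j$ *$k$-admissible* if
$$u_0:=\frac{\Lambda(\mathbf 1)}{k+n}>2,\qquad\zeta_0-ku_0\notin\mathbb Z,\qquad\zeta_j-u_0\notin\mathbb Z\quad(j\ge1).$$
Use (S-5) with $(k,\zeta_0)$ in block $0$, and with $(1,\zeta_j)$ in block $j\ge1$. Locally, the objective in (S-4) becomes $\frac12D_kg^2-\Lambda g+{\rm const}$. For $x$ near $\mathbf 1$ and small $\sigma$, its minimizer $\Lambda/D_k$ is near $u_0$. Hence this sample has loss
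$$-\Lambda^2/(2D_k)+{\rm const}.\tag{S-6}$$

Identify polynomials of degree at most two with symmetric matrices of order $n+1$. The real multiples of $k$-admissible functions are dense among all affine functions. Their squares therefore generate a dense convex subcone of the positive semidefinite cone. Such a subcone contains every positive definite matrix.

At $\sigma=0$, the matrix of $D_k$ is positive definite. Enclose it in a small simplex of positive definite matrices and represent the vertices. We obtain finitely many $k$-admissible $\Lambda_l$ whose squares generate a cone with $D_k$ in its interior. This remains true for small $\sigma$.

For any polynomial $p$ of degree at most two and large $A$, we thus have $AD_k-p=\sum_lc_l\Lambda_l^2$ with $c_l\ge0$. By (S-6), *$p/D_k$ is, up to a constant, a nonnegative combination of the losses of a fixed finite set of samples.*

*Step 3: spherical kernels of both signs.* Let $\alpha=\sqrt5$. For $u$ near $\alpha$, direct calculation gives
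$$\rho(\alpha+1-u)+\rho(-u)=\alpha+\tfrac12(u-\alpha)_+^2,$$
$$\rho(\alpha-1-u)+\rho(\alpha+2-u)=2+\tfrac12(\alpha-u)_+^2.$$
For $o\in\mathbb R^n$ and $R\ge0$, define
$$\Lambda(x)=\alpha(1+\sigma)\big(1+R^2-\|o\|^2+2\langle o,x\rangle\big),$$
so that
$$\Lambda-\alpha D_1=\alpha(1+\sigma)(R^2-\|x-o\|^2).$$
At $(o,R,\sigma)=(\mathbf 1,0,0)$, this function is 1-admissible: $u_0=\alpha$, $\zeta_0-u_0=-n\alpha$, and $\zeta_j-u_0=\alpha$.

For nearby parameters, construct the sample of Step 2 with $k=1$ and reference value $u_0=\alpha$, but reserve two entries of block $0$. Fill these with $(\alpha+1,0)$ or with $(\alpha-1,\alpha+2)$, and call the resulting samples $v^+_{o,R}$ and $v^-_{o,R}$. Their local objectives are
$$\tfrac12D_1g^2-\Lambda g+\tfrac12\big(\pm(g-\alpha)\big)_+^2+{\rm const}.$$
The minimizers lie between $\alpha$ and $\Lambda/D_1$, and hence near $\alpha$. Since $D_2=D_1+1$, the minimum values are
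$$-\frac{\Lambda^2}{2D_1}+\frac{\big(\pm(\Lambda-\alpha D_1)\big)_+^2}{2D_1D_2}+{\rm const}.$$
Put
$$E_{o,R}(x)=\frac{\alpha^2(1+\sigma)^2}{2D_1D_2}\,(R^2-\|x-o\|^2)_+^2.$$
Using the identity $\frac{(\Lambda-\alpha D_1)^2}{D_1D_2}=\frac{\Lambda^2}{D_1}-\frac{(\Lambda+\alpha)^2}{D_2}+\alpha^2$, we obtain, up to constants,
$$\ell(v^+_{o,R},w(x))=E_{o,R}-\frac{\Lambda^2}{2D_1},\qquad\ell(v^-_{o,R},w(x))=-E_{o,R}-\frac{(\Lambda+\alpha)^2}{2D_2}.\tag{S-7}$$

*Step 4: mixing.* We have used finitely many reference samples and small perturbations of them. Their entries and residuals are bounded independently of $J$. Choose $J$ so large that all blocks can be filled and $\sqrt F$ exceeds these bounds.

Next choose $R_0,\nu_0>0$ so small that all the preceding formulas hold for
$$\|x-\mathbf 1\|\le R_0,\qquad\|o-\mathbf 1\|\le3R_0,\qquad R\le2R_0,\qquad\nu\le\nu_0.$$
Let $B$ be the closed ball of radius $R_0$ around $\mathbf 1$.

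Apply Lemma S-2 to $2D_1D_2\phi/(\alpha^2(1+\sigma)^2)$, multiplied by a smooth cutoff equal to one on $B$. It gives an integrable function $G$ on the above range of $(R,o)$ with
$$\phi=\iint E_{o,R}\,G(R,o)\,do\,dR\qquad\text{on }B.$$
Give $v^+_{o,R}$ the weight $G_+$, and $v^-_{o,R}$ the weight $G_-$. By (S-7), the integrated loss is
$$\phi+p_1/D_1+p_2/D_2+{\rm const},$$
where $p_1,p_2$ are polynomials of degree at most two. Cancel these two rational terms by Step 2. Then normalize the resulting finite nonnegative measure. (It can be made nonzero by increasing $A$ in Step 2.) Finally, average it over permutations within blocks, which does not change $f(w(x))$. This defines $\mathbb P$.

*Step 5: regularity.* For every sample used and every $x\in B$, some residual has modulus at most $1-c$ at the optimum, with $c>0$ uniform. Hence the convex function
$$h\mapsto\sum_i\rho(v_i-hw_i)+\nu h^2/2$$
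is uniformly strongly convex on a fixed-size interval around that optimum, for all $w$ near $w(x)$. Its derivative is Lipschitz in $w$. Its minimizer is therefore unique and uniformly Lipschitz on a neighborhood of $w(B)$. The same holds for $r$, which is obtained by thresholding.

After shrinking the neighborhood we have $h\ge1$, because $h=g\|y(x)\|$ on $w(B)$ and $g$ is near $u_0>2$. ∎

## S-6. Proof of Theorem 3

We use the units of Lemma 5 and write $w_t$ for $W_t$. We may assume $\varepsilon_t\to0$, since otherwise we can replace $\varepsilon_t$ by the eventually smaller sequence $(\log(t+1))^{-1/2}$.

### A. The Distribution

Take $\varphi$ from Lemma 4, and let $n=d+1$. The unit vectors that are constant on blocks form a round $n$-sphere $\Sigma$. Inverse stereographic projection, composed with a dilation, gives a conformal diffeomorphism $\Psi:\mathbb R^n\to\Sigma\setminus\{-w(\mathbf 1)\}$. Choose the dilation so that $\Psi$ maps a closed ball $B'$, whose interior contains $\Gamma\times[0,1]$, into $w(\operatorname{int}B)$.

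Apply Lemma 5 to $\phi=\varphi\circ\Psi^{-1}\circ w$. It gives a distribution $\mathbb P$ with
$$f\circ\Psi={\rm const}+\theta\varphi\qquad\text{on }B'.$$
This distribution does not depend on $(\varepsilon_t)$.

For unit vectors $w\in\mathcal N$ and $v\in\operatorname{supp}\mathbb P$, put
$$X(v,w)=-(I-ww^T)\nabla_w\ell(v,w),\qquad\bar X(w)=\int X(v,w)\,d\mathbb P(v).$$
These fields are bounded and Lipschitz in $w$. By permutation invariance, $\bar X$ is tangent to $\Sigma$ at points of $\Sigma$. By conformality, its flow in the chart $\Psi$ is
$$\dot\xi=-\varsigma(\xi)\nabla\varphi(\xi)\qquad\text{on }B',\tag{S-8}$$
where $\varsigma$ is smooth and positive.

### B. The Rank-One Recursion

The adversary will let a clean sample pass only when $w_{t-1}\in\mathcal N$. Its own samples will have coefficients bounded away from zero. Thus $c\le h_t\le C$ for all $t$, which gives Assumption 2 with $t_0=1$.

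Let $b_t=\sum_{i\le t}h_i(v_i-r_i)$ and $A_t=\sum_{i\le t}h_i^2$. Each entry of $v_i-r_i$ lies between the corresponding entries of $v_i$ and $h_iw_{i-1}$, so $b_t\ge0$. By (1), $w_t$ is the projection of $b_t/A_t$ onto $\mathcal C$.

We claim that $\|b_t\|\ge A_t$, $\|w_t\|=1$ and $b_t=\|b_t\|w_t$. This is true at $t=0$. If it holds at $t-1$, optimality of $h_t$ gives $\langle v_t-r_t,w_{t-1}\rangle=(1+\nu)h_t$. Hence
$$\|b_t\|\ge\langle b_t,w_{t-1}\rangle=\|b_{t-1}\|+(1+\nu)h_t^2\ge A_t,$$
and the claim follows. In particular, $ct\le\|b_t\|\le Ct$.

For a clean sample, the component of $h_t(v_t-r_t)$ orthogonal to $w_{t-1}$ is $X(v_t,w_{t-1})$, by (F1). Therefore
$$w_t=w_{t-1}+\frac{X(v_t,w_{t-1})}{\|b_{t-1}\|}+O(t^{-2}).\tag{S-9}$$

### C. Steering

*From time $t$, the adversary can move the dictionary exactly to any $w^*\in w(B)$, using at most $C(1+t\|w_t-w^*\|)$ consecutive replacements.*

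Let $\kappa=1/(1+\nu)$. At a unit dictionary $w$, a sample with $\|v\|\le1$ and $\langle v,w\rangle>0$ has the unique code $h=\kappa\langle v,w\rangle$, $r=0$. Indeed, its residual $(I-\kappa ww^T)v$ has norm less than one.

Let $c_0\in(0,1)$ be a lower bound for the entries of the vectors in $w(B)$. Put
$$D=\|b_t\|\,\|w_t-w^*\|,\qquad p=(1+\|b_t\|+2D/c_0)\,w^*-b_t.$$
Then $p\ge w^*+D\mathbf 1$ entrywise, and $1\le\|p\|\le1+3D/c_0$. So all entries of $\hat p=p/\|p\|$ are at least $c_1=c_0/3$. Consequently, $\langle\hat p,w\rangle\in[c_1,1]$ for every nonnegative unit vector $w$.

Let $N=\lceil\|p\|/(\kappa c_1)\rceil$. For the next $N$ steps, feed
$$v_i=s_i\hat p,\qquad s_i^2=\frac{\|p\|}{N\kappa\langle\hat p,w_{i-1}\rangle}\in[c_1/2,1].$$
Each step adds $p/N$ to $b$, and has $h_i$ bounded below. At the end, $b_t+p$ is a positive multiple of $w^*$. This proves the claim.

The adversary can also *hold* the dictionary fixed by feeding $v_i=w_{i-1}$. All these samples lie in $[0,1]^F$, so Assumption 1 holds.

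### D. The Tour

Epoch $k$ consists of the times $2^k<t\le2^{k+1}$. Put $\eta_k=\vartheta\varepsilon_{2^{k+1}}$, where $\vartheta>0$ will be fixed below. Then
$$\eta_k\downarrow0,\qquad\eta_{k+1}/\eta_k\to1,\qquad\sum_k\eta_k^2=\infty.$$
The constants $C$ below do not depend on $\vartheta$.

At the start of epoch $k$, the adversary steers the dictionary to a target $\Psi(\xi_k)$. It then lets clean samples pass. The targets start from the *base point* $(\gamma(0),0)$ and repeatedly traverse four legs.

*Leg 1: from $(\gamma(0),0)$ to $(\gamma(1),0)$.* Let $I_j=\{k:64^{-j-1}<\eta_k\le64^{-j}\}$. Divide this finite interval into groups of $32^j$ consecutive epochs and a shorter remainder.

During a group, the target moves in $32^j$ equal steps along the chord from its current position $(\gamma(u),0)$ to $(\gamma(\min\{1,u+128^{-j}\}),0)$. During a remainder, or while waiting for the next group to begin, it rests on the arc.

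The chord has length at most $C2^{-j}$. By Lemma 4,
$$\|\xi_k-\xi_{k-1}\|\le C\eta_k,\qquad\|\nabla\varphi(\xi_k)\|\le C\eta_k.\tag{S-10}$$
The total progress available in $u$ is
$$\sum_j\Big\lfloor\frac{|I_j|}{32^j}\Big\rfloor128^{-j}\ \ge\ \sum_j|I_j|\,64^{-2j}-\sum_j128^{-j}=\infty.$$
Thus the leg ends after finitely many epochs, whenever it starts.

*Leg 2: from $(\gamma(1),0)$ to $(\gamma(1),1)$.* The target advances along the segment by $\eta_k$ per epoch, stopping at its end. Again (S-10) holds.

*Leg 3: from $(\gamma(1),1)$ to $(\gamma(0),1)$.* This segment is invariant under (S-8), and the flow never moves backward on it. The target $\xi_k$ is placed $\eta_k$ beyond the point reached in epoch $k-1$ by the comparison flow defined below, again stopping at the end of the segment.

*Leg 4: from $(\gamma(0),1)$ to the base point.* This is traversed in the same way as Leg 2.

Since $\sum_k\eta_k=\infty$, Legs 2–4 also take finitely many epochs.

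### E. Tracking

Suppose that steering in epoch $k$ ends at time $T$. The *comparison flow* $Y$ is the flow line of $\bar X$ with $Y(0)=\Psi(\xi_k)$. Put $\tau_t=\sum_{i=T}^{t-1}\|b_i\|^{-1}$, so that $\tau_t\le C$ for $T\le t\le2^{k+1}$.

On Legs 1, 2 and 4, (S-10) and Gronwall's inequality give $\|Y(\tau)-Y(0)\|\le C\eta_k$ over this time range. On Leg 3, $Y$ stays in the image of the segment. For large $k$, the comparison flow thus remains in $\Psi(B')$.

The adversary *aborts* the tour as soon as
$$\|w_t-Y(\tau_t)\|>2^{-k/3}.$$
It then steers to the image of the base point, holds until the next power of two, and begins a new tour. Initially, it steers to the same point and holds until a sufficiently large fixed epoch. In particular, every clean sample is processed at a dictionary in $\mathcal N$.

Consider the martingale
$$Z_t=\sum_{T<i\le t}\frac{X(v_i^o,w_{i-1})-\bar X(w_{i-1})}{\|b_{i-1}\|},$$
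stopped at an abort or at the end of the epoch. Conditionally on the past at time $T$, its second moment is at most $C2^{-k}$. By (S-9) and the discrete Gronwall inequality, up to this stopping time,
$$\max_t\|w_t-Y(\tau_t)\|\le C\big(\max_t\|Z_t\|+2^{-k}\big).$$
Doob's inequality bounds the probability of an abort in epoch $k$ by $C2^{-k/3}$. By the Borel–Cantelli lemma, there are a.s. only finitely many aborts. Each costs finitely many replacements.

### F. The Budget and the Failure of Convergence

During a tour, the dictionary at the start of epoch $k$ is within $C(\eta_{k-1}+2^{-k/3})$ of $\Psi(\xi_k)$. Steering therefore costs at most $C2^k(\eta_{k-1}+2^{-k/3})$ samples. This fits inside the epoch if the initial epoch is large enough.

Since $\eta_{k+1}/\eta_k\to1$, we have $2^{-k/3}=o(\eta_k)$ and $\sum_{j\le k}2^j\eta_{j-1}\sim2^{k+1}\eta_k$. Thus, a.s., for large $k$ and $2^k<t\le2^{k+1}$,
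$$N_t\le N^*+C_12^k\eta_k\le N^*+C_1\vartheta\,t\varepsilon_t.$$
Here $N^*$ is a finite random variable, and $C_1$ does not depend on $\vartheta$. Choose $\vartheta=1/(2C_1)$. Since $t\varepsilon_t\to\infty$, this proves (i). Part (ii) was verified in Subsections B and C.

Almost surely, infinitely many tours are completed. The dictionary therefore visits both $\Psi(\gamma(0),0)$ and $\Psi(\gamma(1),0)$ infinitely often. The values of $f$ at these points differ by $\theta>0$, so $f(w_t)$ does not converge.

On Leg 3, the points $Y(\tau_t)$ traverse the image of the segment with gaps tending to zero, and $w_t$ is within $2^{-k/3}$ of them. Hence the image $\bar w$ of the midpoint is a limit point of $(w_t)$.

By Lemma 4, $\nabla f(\bar w)$ is not a multiple of $\bar w$. Near $\bar w$, optimal codes are unique, $\nabla f$ is continuous, and all coordinates are positive. A stationary point $w$ in this region must have $\nabla f(w)$ equal to a multiple of $w$. Hence a neighborhood of $\bar w$ is disjoint from $\mathcal S$, which proves (iii). ∎

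## S-7. Technical Lemmas

We use the following classical facts.

**(F1) Danskin's theorem** [17, Theorem 4.1]. Let $\mathcal Z$ be compact, and let $g(W,z)$ and $\nabla_Wg(W,z)$ be continuous. If $g(\bar W,\cdot)$ has a unique minimizer $\bar z$ in $\mathcal Z$, then $\min_zg(\cdot,z)$ is differentiable at $\bar W$, with gradient $\nabla_Wg(\bar W,\bar z)$.

**(F2) Assouad's theorem** [18]. For $0<a<1$, the metric space $([0,1],|t-t'|^a)$ has a bi-Lipschitz embedding into some Euclidean space.

**(F3) Whitney partitions** [19, Chapter VI]. For a nonempty closed set $\Gamma\subset\mathbb R^d$, there are a locally finite smooth partition of unity $(\theta_Q)$ on its complement, with bounded overlap, and points $p_Q\in\Gamma$ such that, for $x\in\operatorname{supp}\theta_Q$,
$$\|x-p_Q\|\le C\operatorname{dist}(x,\Gamma),\qquad\|\nabla^i\theta_Q(x)\|\le C_i\operatorname{dist}(x,\Gamma)^{-i}.$$

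**(F4) A Fourier transform** [20, Chapter IV]. The Fourier transform of $(1-\|x\|^2)_+^2$ on $\mathbb R^n$ is $c_n\|\xi\|^{-a}J_a(\|\xi\|)$, where $a=n/2+2$ and $c_n>0$. The Bessel function $J_a$ has isolated positive zeros, and
$$J_a(s)=\sqrt{2/(\pi s)}\,\cos(s-a\pi/2-\pi/4)+O(s^{-3/2})\qquad(s\to\infty).$$

**Lemma S-1 (Averaging).** *Let Assumptions 1 and 2 hold. Let $(u_i)$ be any sequence in $\mathcal V$, with empirical distributions $\mathbb Q_i$. For $t_0\le t\le s\le2t$, put $\delta=\max_{t\le i\le s}d_{\rm W}(\mathbb Q_i,\mathbb P)$. Then, for every $W\in\mathcal C$,*
$$\Big|\sum_{t<i\le s}[\ell(u_i,W)-f(W)]\Big|+\Big|\sum_{t<i\le s}[\ell(u_i,W_{i-1})-f(W_{i-1})]\Big|\le Ct\sqrt\delta.$$

*Proof.* For fixed $W$, the sum over any subinterval $(i,j]\subset(t,s]$ equals
$$j(\mathbb Q_j-\mathbb P)\ell(\cdot,W)-i(\mathbb Q_i-\mathbb P)\ell(\cdot,W),$$
whose modulus is at most $4Lt\delta$. Since $\delta\le\operatorname{diam}\mathcal V$, this bounds the first term.

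For the second, split $(t,s]$ into at most $1+t/l$ intervals of length at most $l=\lfloor t\sqrt\delta\rfloor+1$. Freeze the dictionary at the start of each interval. By Lemma 2, this changes each summand by at most $C(l-1)/t\le C\sqrt\delta$. The frozen sums total at most $(1+t/l)\,4Lt\delta\le Ct\sqrt\delta$ in modulus. ∎

**Lemma S-2 (Spherical representation).** *Let $\Phi\in H^{(n+5)/2}(\mathbb R^n)$ be continuous and real-valued, and let $R_0>0$. There is a real integrable function $G$ such that, whenever $\|x-\mathbf 1\|\le R_0$,*
$$\Phi(x)=\int_{R_0}^{2R_0}\int_{\|o-\mathbf 1\|\le3R_0}(R^2-\|x-o\|^2)_+^2\,G(R,o)\,do\,dR.$$

*Proof.* Let $k_R(x)=(R^2-\|x\|^2)_+^2$. Its transform $\hat k_R(\xi)=R^{n+4}\hat k_1(R\xi)$ is real and even. Put
$$S(\xi)=\int_{R_0}^{2R_0}\hat k_R(\xi)^2\,dR.$$
By (F4), $S$ is continuous and everywhere positive. Averaging the squared cosine in the Bessel asymptotics over $R$ then gives $S(\xi)\ge c(1+\|\xi\|)^{-n-5}$.

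Define $G$ by $\hat G(R,\xi)=\hat\Phi(\xi)\hat k_R(\xi)/S(\xi)$. Then $G$ is real, and
$$\int_{R_0}^{2R_0}\!\!\int|\hat G|^2\,d\xi\,dR=\int\frac{|\hat\Phi|^2}{S}\,d\xi<\infty.$$
The function $\int_{R_0}^{2R_0}k_R*G(R,\cdot)\,dR$ is continuous and has Fourier transform $\hat\Phi$, so it equals $\Phi$ everywhere. For $\|x-\mathbf 1\|\le R_0$, only centers with $\|o-\mathbf 1\|\le3R_0$ contribute. On this bounded region, the square-integrable function $G$ is integrable. ∎
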